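# How Much Conflict Resolution Do Downstream ML Models Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How often must an unreliable conflict resolution (CR) method be called before a classifier is nearly as accurate as one trained on error-free data? Fan et al. claim that their framework Rock4ML terminates and strictly improves accuracy whenever CR fixes errors with probability above $1/2$. Strict improvement is not always possible, and we replace this claim by a quantitative one.

Suppose that every call, whatever happened before, fixes a dirty tuple with probability at least $\alpha$ and spoils a clean one with probability at most $\beta<\alpha$. For $n$ tuples, at most $\eta n$ of them dirty, and models of VC dimension $d$, we give a framework whose expected number of calls is
$$O\!\left(\frac{\alpha}{(\alpha-\beta)^2}\; n\,\ln\Big(1+\frac{\eta\,\min\{d+\ln(1/\delta),\ \varepsilon n\}}{n\varepsilon^2}\Big)\right).$$
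With probability $1-\delta$, its model is no less accurate on the clean data than the model trained on the dirty data. If the trainer maximizes training accuracy, it is also within $\varepsilon$ of the best model. We assume class frequencies bounded below, $\varepsilon\le\eta$ and $n\gtrsim\ln(1/\delta)/\varepsilon$.

For two classes, $d\ge4$ and small $\delta$ and $\varepsilon/\eta$, we prove that $\alpha>\beta$ is necessary, and that the bound is optimal up to a constant factor when $\alpha$ is bounded away from 1. The bounds count calls, not running time.

## 1 INTRODUCTION

Data cleaning for machine learning (ML) repairs a training set for the sake of a downstream model. Fan et al. [5] study this task for conflict resolution. Their framework Rock4ML alternates between a creator, which trains, and a critic, which cleans. Their main theorem (Theorem 1 in [5]) says that if CR fixes erroneous data with probability $\alpha>1/2$, then Rock4ML terminates with a model strictly more accurate than the one trained on the dirty data.

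That statement does not quantify the gain in accuracy. It also needs a further condition.

**Example 1:** Let the clean data consist of two copies of $(1,+)$, two copies of $(-1,-)$, and the tuples $(3,-)$ and $(-3,+)$. Use the same six tuples for testing. In the dirty data, the values $\pm3$ are recorded as $\pm1$.

Train the classifier $\operatorname{sign}(\theta x)$ by minimizing logistic loss. The loss is convex with derivative $-\frac12\sum yx$ at $\theta=0$, so the minimizer has the sign of $\sum yx$. This sum is $2$ on the dirty data and $-2$ on the clean data.

The macro-averaged $F_1$ score on the test set is $2/3$ for $\theta>0$ and $1/3$ for $\theta\le 0$. Hence no cleaning strictly improves on the dirty model, and perfect cleaning makes it worse. □

Three questions remain. What can be guaranteed in place of strict improvement? How accurate must CR be? How many calls does the guarantee cost?

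**Contributions & Organization.** We answer these questions for *$(\alpha,\beta)$-accurate* CR methods, which have a fresh chance of success at every call (Section 2).

*(1) A framework (Section 3).* We give a creator-critic framework, Cascade, that always terminates and works for all $\alpha>\beta$. Under the assumptions in the abstract, with high probability it either keeps the dirty model or strictly improves on it. With a near-optimal trainer it nearly matches the best model, and so improves on the dirty model whenever there is enough room (Theorem 1). For large datasets, its number of calls does not depend on $n$. The theorem concerns Cascade; we claim nothing for Rock4ML itself.

*(2) A matching lower bound (Section 4).* For two classes, $d\ge4$, small $\delta$ and $\varepsilon/\eta$, and $\alpha$ bounded away from 1, no adaptive framework needs asymptotically fewer calls (Theorem 3). The closest tight bounds we know concern a single count: estimating a fraction in an unlimited supply of coins [14], and counting exactly in a finite array [6, 8]. Our bound is for learning over a whole model class, and it covers the transition between sampling and repeatedly cleaning the entire dataset.

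*(3) Extensions (Section 5).* We show how to estimate an unknown error rate and how to obtain guarantees on unseen data. For norm-bounded logistic regression, we approach the optimal clean loss in polynomial time.

Related work is discussed in Section 6. Complete proofs are in Appendices A–E.

## 2 ACCURACY OF CLEANING AND OF MODELS

**Datasets.** A tuple is a pair $(x,y)$ from a finite domain $\mathcal Z$, where $x$ holds the attributes and $y$ is one of $L$ labels. We see $\mathcal D=(t_1,\dots,t_n)$, while the ground truth $\mathcal D^*=(t_1^*,\dots,t_n^*)$ is hidden. A version $u$ of tuple $i$ is *clean* if $u=t_i^*$ and *dirty* otherwise.

At most $\eta n$ tuples of $\mathcal D$ are dirty, where $\eta$ is given ($\eta=1$ is always valid). Errors may affect any attributes and labels in any way. For a function $f$ on $\mathcal Z$, we write $\mathcal D(f)$ for its average over $\mathcal D$.

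**CR methods.** A *call* submits an index $i$ and a version $u$ of tuple $i$, and receives a version $u'$. The submitted version is $t_i$ or one returned earlier for $i$. A CR method is *$(\alpha,\beta)$-accurate* if, conditionally on all earlier calls, answers and coin tosses,

- when $u$ is dirty, $u'$ is clean with probability at least $\alpha$; and
- when $u$ is clean, $u'$ is dirty with probability at most $\beta$.

Wrong answers may be chosen adversarially from the history. For $\alpha>\beta$, put
$$\kappa=\frac{\alpha}{(\alpha-\beta)^2}\ \ge 1 .$$

The proof in [5] lets each application of CR fix an error with probability $\alpha>1/2$ and leaves correct data unchanged. This is the case $\beta=0$. A method that is right with probability $\alpha$ on every input has $\beta=1-\alpha$, and then $\alpha>\beta$ means $\alpha>1/2$. A method that always repeats its own mistakes is covered neither here nor by that proof.

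**Models.** Let $\mathcal H$ be a class of classifiers. For each label $l$, the sets $\{x:h(x)=l\}$, $h\in\mathcal H$, have VC dimension at most $d$, where $d\ge1$.

As in [5], accuracy is the macro-averaged $F_1$ score. We write $\mathrm{acc}(h,\mathcal E)$ for the score of $h$ when *evaluated* on a dataset or distribution $\mathcal E$, with $0/0=0$. Let $\mathrm{opt}(\mathcal E)=\max_{h\in\mathcal H}\mathrm{acc}(h,\mathcal E)$.

A trainer, $\mathrm{train}$, maps datasets to $\mathcal H$. It is *$\tau$-optimal* if $\mathrm{acc}(\mathrm{train}(\mathcal S),\mathcal S)\ge \mathrm{opt}(\mathcal S)-\tau$ for every dataset $\mathcal S$.

The score is determined by the frequencies of the *confusion events*
$$\{h(x)=y=l\},\qquad \{h(x)=l\},\qquad \{y=l\}.$$
Let $\mathrm{dist}(\mathcal E,\mathcal E')$ be the largest difference between $\mathcal E$ and $\mathcal E'$ in the frequency of such an event, over all $h\in\mathcal H$ and all $l$.

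**Capacity.** A family $\mathcal F$ of functions $\mathcal Z\to[0,1]$ has *capacity at most $d$* if, for all $m$ and $z_1,\dots,z_m\in\mathcal Z$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{j=1}^m\sigma_jf(z_j)\Big|\le\sqrt{dm},$$
where the $\sigma_j$ are independent uniform signs. There is an absolute constant $C_0\ge1$ such that every $\{0,1\}$-valued family of VC dimension at most $d$ has capacity at most $C_0d$ [15, Section 8.3].

**The bound.** Throughout, let $\Gamma=d+\ln(1/\delta)$ and
$$B=\kappa\, n\,\ln\Big(1+\frac{\eta\min\{\Gamma,\varepsilon n\}}{n\varepsilon^2}\Big).$$
For $\varepsilon\le\eta$ and $n\ge\eta\Gamma/\varepsilon^2$, we have $B=\Theta(\kappa\eta\Gamma/\varepsilon^2)$.

## 3 A MULTILEVEL CREATOR-CRITIC FRAMEWORK

**Overview.** Repeating CR until each sampled tuple is almost surely clean costs a logarithmic factor per tuple. Cascade avoids this by letting the working set shrink as it gets cleaner.

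In each round, the critic divides the bound on the error rate of the working set by four. Once sampling has begun, the creator halves the working set between rounds and doubles the weight of later repairs. The cost per round and the sampling error per round then both decrease geometrically.

### 3.1 Data Cleaning and Model Training

**Critic.** The critic has two procedures, each with a parameter $p\in(0,1]$.

*(1)* $\mathsf{Vote}(i,u,p)$ makes $T=\lceil12\kappa(1+\ln(1/p))\rceil$ calls on tuple $i$. It starts from $u$ and feeds each answer into the next call. It returns a version that was submitted most often.

*(2)* $\mathsf{Repair}(i,u,p)$ sets $J=\lceil\sqrt{2\log_2(2/p)}\,\rceil$. For $a=1,\dots,J$, it runs $\mathsf{Vote}(i,u,2^{-a-3})$, and it returns $u$ as soon as a vote equals $u$. If none does, it returns the last vote.

Thus $\mathsf{Repair}$ is cheap on clean tuples and rarely changes them (Appendix A).

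**Creator.** The creator samples the working set and keeps a *ledger* $\Lambda$, a set of tuples with signed weights. We write $\Lambda(f)$ for the weighted sum of $f$ over the ledger. The ledger starts as $\mathcal D$ and records each repair as one insertion and one deletion. At the end, the creator converts it into an ordinary dataset and trains on that.

### 3.2 Workflow and Property

Procedure $\mathsf{Ledger}(\varepsilon,\delta,d)$ uses the schedule
$$\eta_k=4^{-k}\eta,\qquad m_k=\min\Big\{n,\ 10^5\,\frac{\eta\Gamma}{\varepsilon^2}\,2^{-k}\Big\}\quad(k\ge0),\qquad m_{-1}=n .$$
Let $K$ be the least integer with $\eta_K\le\varepsilon/300$.

> **Procedure** $\mathsf{Ledger}(\varepsilon,\delta,d)$
> 1. Set $S_{-1}=\{1,\dots,n\}$ and $u_i=t_i$. Put each $t_i$ in $\Lambda$ with weight $1/n$.
> 2. For $k=0,\dots,K-1$:
>    - *Creator.* Form $S_k$ by keeping each $i\in S_{k-1}$ independently with probability $m_k/m_{k-1}$.
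>    - *Critic.* For each $i\in S_k$ in turn, compute $u'=\mathsf{Repair}(i,u_i,\eta_k)$. Add $u'$ to $\Lambda$ with weight $1/m_k$, add $u_i$ with weight $-1/m_k$, and set $u_i=u'$.
> 3. Return $\Lambda$.

Cascade also takes a lower bound $\mu$ on the class frequencies. Let $\varepsilon'=\mu\varepsilon/48$.

> **Framework** Cascade
> 1. Compute $\Lambda=\mathsf{Ledger}(\varepsilon',\delta/(3L),C_0d)$.
> 2. Consider the datasets of $n$ tuples in which every confusion event has frequency within $\varepsilon'$ of its weight in $\Lambda$. Let $\mathcal D'$ be one that differs from $\mathcal D$ in the fewest positions, or $\mathcal D$ if there is none.
> 3. Let $h_0=\mathrm{train}(\mathcal D)$ and $h_1=\mathrm{train}(\mathcal D')$.
> 4. If $\mathrm{acc}(h_1,\mathcal D')>\mathrm{acc}(h_0,\mathcal D')+\varepsilon/2$, return $(\mathcal D',h_1)$. Otherwise return $(\mathcal D,h_0)$.

**Theorem 1:** *Let the CR method be $(\alpha,\beta)$-accurate with $\alpha>\beta$. Let $0<\varepsilon\le\eta\le1$, $0<\delta\le1/2$ and $n\ge48\ln(3L/\delta)/(\mu\varepsilon)$. Let $\mathcal E$ be evaluation data in which every class has frequency at least $\mu$, and with $\mathrm{dist}(\mathcal E,\mathcal D^*)\le\mu\varepsilon/48$. The choice $\mathcal E=\mathcal D^*$ is allowed.*

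*Then Cascade always terminates, after $O(\ln(2\eta/(\mu\varepsilon)))$ rounds. Its expected number of calls is $O(B)$, with a constant depending only on $\mu$. With probability at least $1-\delta$, it returns a dataset $\mathcal D_{\rm out}$ and a model $h$ trained on it such that:*

*(a) $\mathcal D_{\rm out}$ differs from $\mathcal D$ in at most $\eta n$ tuples;*

*(b) for any trainer, either $(\mathcal D_{\rm out},h)=(\mathcal D,h_0)$ or $\mathrm{acc}(h,\mathcal E)>\mathrm{acc}(h_0,\mathcal E)$; and*

*(c) for a $\tau$-optimal trainer, $\mathrm{acc}(h,\mathcal E)\ge\mathrm{opt}(\mathcal E)-\varepsilon-\tau$.* □

Suppose that training on $\mathcal D^*$ would gain $G>\varepsilon+\tau$ over $h_0$. Then (c) gives the strict improvement sought in [5]. In the relative accuracy used there, the gain is at least $1-(\varepsilon+\tau)/G$.

Theorem 1 rests on the following property of the ledger.

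**Theorem 2:** *Let the CR method be $(\alpha,\beta)$-accurate with $\alpha>\beta$. Let $0<\varepsilon\le\eta\le1$, $0<\delta\le1/2$, $d\ge1$ and $n\ge\ln(1/\delta)/\varepsilon$. Then $\mathsf{Ledger}(\varepsilon,\delta,d)$ always terminates, and makes $O(B)$ calls in expectation, with an absolute constant. For every fixed family $\mathcal F$ of capacity at most $d$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\Lambda(f)-\mathcal D^*(f)|\le\varepsilon .\qquad\square$$

**Proof sketch:** The error of the ledger telescopes into one sampling error per round, plus the errors left after the last round. Only dirty tuples contribute to a sampling error. All repairs of a round are finished before the next sample is drawn, so an adaptive CR method cannot bias that sample. Appendix C gives the details, and Appendix B derives Theorem 1. □

**Complexity.** $\mathsf{Ledger}$ runs in time linear in $n$ plus the number of calls, in unit-cost operations on tuples. Step 2 of Cascade makes no calls, but we know only exhaustive search for it in general. The dataset $\mathcal D'$ matches $\mathcal D^*$ in the statistics that determine accuracy; it need not match it tuple by tuple.

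## 4 THE NUMBER OF CALLS IS OPTIMAL

**Problem.** A framework is any randomized, adaptive algorithm that reads $\mathcal D$, makes calls and outputs a classifier. It may use unlimited computation, and its classifier need not lie in $\mathcal H$.

**Theorem 3:** *There is an absolute constant $c>0$ with the following property. Let $L=2$, and let $\mathcal H$ have VC dimension $d\ge4$. Let $0<\delta\le0.01$, $\eta\le 1$, $0<\varepsilon\le c\eta$ and $n\ge\ln(1/\delta)/\varepsilon$.*

*Suppose that a framework outputs, with probability at least $1-\delta$, a classifier $h$ with $\mathrm{acc}(h,\mathcal D^*)\ge\mathrm{opt}(\mathcal D^*)-\varepsilon$. Suppose that it does so for every $(\alpha,\beta)$-accurate CR method and every pair $(\mathcal D,\mathcal D^*)$ with at most $\eta n$ dirty tuples and both class frequencies at least $1/3$ in $\mathcal D^*$.*

*Then $\alpha>\beta$, and on some such input the framework makes at least $c(1-\alpha)B$ calls in expectation. This holds even if only labels are ever wrong.* □

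**Proof sketch:** We reduce from deciding whether a group contains $s$ or $s+g$ dirty tuples. After few calls, two independent draws from the posterior of the dirty set differ in many places. A counting identity turns this into a bound showing that $s+g$ dirty tuples explain the answers nearly as well as $s$ do. Independent groups give the dependence on $d$, and replicated groups give the bound for large $n$. See Appendix D. □

Where both theorems apply and, say, $\alpha\le0.99$, the optimal expected number of calls is therefore $\Theta(B)$. Some dependence on $1-\alpha$ is unavoidable, since a perfect method needs at most $n$ calls.

## 5 EXTENSIONS

**Unknown error rate.** A pilot sample can supply $\eta$.

**Proposition 4:** *Let $\alpha>\beta$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $n\ge\ln(1/\delta)/\varepsilon$. Let $\eta^*$ be the true fraction of dirty tuples, and $\bar\eta=\max\{\eta^*,\varepsilon\}$. Without knowing $\eta^*$, one can compute $\hat\eta\le1$ such that $\bar\eta\le\hat\eta\le8\bar\eta$ with probability at least $1-\delta$. The expected number of calls is $O(B)$, with $B$ evaluated at $\eta=\bar\eta$.* □

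**Unseen data.** Let $\mathcal D^*$ be drawn i.i.d. from a distribution $\mathcal P$ with class probabilities at least $\mu$. The errors may be chosen after seeing $\mathcal D^*$. The VC inequality [4, 15] gives $\mathrm{dist}(\mathcal P,\mathcal D^*)=O(\sqrt{(d+\ln(L/\delta))/n})$ with probability at least $1-\delta$. Hence, once $n\ge C(d+\ln(L/\delta))/(\mu\varepsilon)^2$ for a suitable absolute constant $C$, Theorem 1 holds for $\mathcal E=\mathcal P$ with total failure probability $2\delta$.

**Polynomial-time training.** For logistic regression we can train on the ledger directly. The guarantee is then on the loss.

**Corollary 5:** *Suppose all tuples have $\|x\|_2\le1$ and $y\in\{\pm1\}$. Let $\mathcal L(\theta)$ be the average logistic loss on $\mathcal D^*$. Let $\rho\ge1$, $\alpha>\beta$, $0<\varepsilon\le8\rho\eta$, $0<\delta\le1/2$ and $n\ge8\rho\ln(1/\delta)/\varepsilon$.*

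*With $O(\kappa\eta\rho^2(\rho^2+\ln(1/\delta))/\varepsilon^2)$ expected calls, one can find $\bar\theta$ such that $\mathcal L(\bar\theta)\le\min_{\|\theta\|_2\le\rho}\mathcal L(\theta)+\varepsilon$ with probability at least $1-\delta$. The number of arithmetic operations is polynomial in $n,\rho,\kappa,1/\varepsilon$ and the number of attributes.* □

## 6 RELATED WORK

**Data cleaning for ML.** The creator-critic view and the question of $\alpha$-accurate CR come from [5]. ActiveClean [12] proves convergence for convex losses when sampled tuples are cleaned correctly. CPClean [10] cleans incomplete data for nearest-neighbor models. Without any cleaner, recent work [3, 11] learns from contaminated data with error about $\eta+\varepsilon$.

**Noisy queries.** Lee and Valiant [14] are closest to us. They estimate the fraction $\rho$ of positive coins in an unlimited supply, where each coin has a fixed bias at least $\Delta$ away from $1/2$. They show that $\Theta(\rho\ln(1/\delta)/(\varepsilon^2\Delta^2))$ flips are needed and suffice, which already removes the logarithmic cost of voting for one statistic.

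For finite arrays, Feige et al. [6] and Gu, Li and Xu [8] determine the cost of exact threshold problems; see also [9]. Awasthi et al. [2] learn from a crowd with small overhead when labels are realizable. Zhang and Chaudhuri [18] combine a weak and a strong labeler.

**Borrowed techniques.** Correcting a dirty estimate with a cleaned sample is the idea of SampleClean [16] and prediction-powered inference [1]. The telescoping schedule is multilevel Monte Carlo [7]. Stopping early on tuples that look clean follows [2, 8, 14], and the pilot sample follows [14]. Step 2 of Cascade is a minimum-distance estimate in the manner of Yatracos [17]. Appendix D uses a standard double counting of products of elementary symmetric polynomials, and an Assouad-type direct sum.

To our knowledge, the following are new. (1) The number of calls is tight for learning over a VC class, with $d$ and $\ln(1/\delta)$ entering additively and no assumption that some model fits the data. (2) The upper bound allows errors in attributes and a CR method that adapts to the history. (3) For approximate answers on finite datasets, the lower bound identifies the logarithmic regime between those of [14] and [6, 8].

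## 7 CONCLUSION

Cleaning cannot always improve a model. With an $(\alpha,\beta)$-accurate method, $\alpha>\beta$ and a near-optimal trainer, it can nearly match the best model and avoid harm, with high probability. Under the conditions of Theorems 1 and 3, and for $\alpha$ bounded away from 1, this takes $\Theta(B)$ calls.

We leave open (1) the optimal dependence on the rarest class frequency $\mu$, (2) an efficient construction of $\mathcal D'$, and (3) CR methods with persistent mistakes. We have not optimized constants or run experiments.

## A REPAIRING ONE TUPLE

Both lemmas hold conditionally on any history before the procedure starts.

**Lemma A.1:** *$\mathsf{Vote}(i,u,p)$ returns a dirty version with probability at most $p$.*

**Proof:** Let $T_0$ and $T_1$ count the calls with dirty and clean input, respectively. Let $N_+$ count the calls that turn dirty into clean, and $N_-$ those that turn clean into dirty. These two kinds of change alternate, so $N_+-N_-\le1$.

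Put $\zeta=(\alpha-\beta)/(3\alpha)\le1/3$. Given the past, a call on a dirty input satisfies
$$\mathbb E\,e^{-\zeta\mathbf 1[\text{fixed}]}\le1-\alpha(1-e^{-\zeta})\le e^{-\alpha(\zeta-\zeta^2/2)} .$$
A call on a clean input satisfies
$$\mathbb E\,e^{\zeta\mathbf 1[\text{spoiled}]}\le1+\beta(e^{\zeta}-1)\le e^{\beta(\zeta+\zeta^2)} .$$
Hence $\mathbb E\,e^U\le1$, where
$$U=-\zeta(N_+-N_-)+\alpha(\zeta-\zeta^2/2)T_0-\beta(\zeta+\zeta^2)T_1 .$$
If the vote is dirty, then $T_1\le T/2\le T_0$. In that case
$$U\ge-\tfrac13+\tfrac T2\,\zeta\big(\alpha-\beta-\tfrac32\alpha\zeta\big)=-\tfrac13+\frac{T}{12\kappa}\ge\ln\frac1p .$$
Markov's inequality gives the claim. □

**Lemma A.2:** *If $u$ is dirty, $\mathsf{Repair}(i,u,p)$ returns a dirty version with probability at most $1/8$. If $u$ is clean, it does so with probability at most $p/8$, and makes $O(\kappa)$ calls in expectation. It never makes more than $O(\kappa\ln(2/p))$ calls.*

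**Proof:** Vote $a$ costs $O(\kappa a)$ calls, so the total is at most $O(\kappa J^2)=O(\kappa\ln(2/p))$.

Let $u$ be dirty. The output is clean unless some vote errs, which has probability at most $\sum_{a\ge1}2^{-a-3}=1/8$.

Let $u$ be clean. The output is dirty only if all $J$ votes err, which has probability at most $\prod_{a\le J}2^{-a-3}\le2^{-3}2^{-J^2/2}\le p/8$. Vote $a$ is reached with probability at most $2^{1-a}$, so the expected cost is $O(\kappa\sum_aa2^{-a})=O(\kappa)$. □

## B PROOF OF THEOREM 1

**(S1) Accuracy is stable.** For one class, the $F_1$ score on $\mathcal E$ is $2a/b$. Here $a$ is the frequency of the first confusion event, and $b\ge\mu$ is the sum of the frequencies of the other two. Let $a',b'$ and $F'\in[0,1]$ be the corresponding quantities and score on $\mathcal E'$, so that $2a'=F'b'$. Then
$$\frac{2a}b-F'=\frac{2(a-a')+F'(b'-b)}{b}.$$
Averaging over classes gives
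$$|\mathrm{acc}(h,\mathcal E)-\mathrm{acc}(h,\mathcal E')|\le4\,\mathrm{dist}(\mathcal E,\mathcal E')/\mu\qquad\text{for all }h\in\mathcal H. \tag{1}$$

**(S2) The dataset $\mathcal D'$.** The indicators of the confusion events form $3L$ families, each of VC dimension at most $d$. Apply Theorem 2 to each with parameters $(\varepsilon',\delta/(3L),C_0d)$; its hypotheses hold by those of Theorem 1.

This gives termination and the number of rounds. It also gives the number of calls, because $L\le1/\mu$ and $\ln(1+Cx)\le C\ln(1+x)$ for $C\ge1$.

By a union bound, with probability at least $1-\delta$ the dataset $\mathcal D^*$ is a candidate in step 2. Assume this. Minimality of $\mathcal D'$ gives (a). Moreover $\mathrm{dist}(\mathcal D',\mathcal D^*)\le2\varepsilon'$, and so $\mathrm{dist}(\mathcal D',\mathcal E)\le3\varepsilon'=\mu\varepsilon/16$. By (1),
$$|\mathrm{acc}(h,\mathcal D')-\mathrm{acc}(h,\mathcal E)|\le\varepsilon/4\qquad\text{for all }h\in\mathcal H. \tag{2}$$

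**(S3) The returned model.** If $h_1$ is returned, step 4 and (2) give $\mathrm{acc}(h_1,\mathcal E)>\mathrm{acc}(h_0,\mathcal E)$. This proves (b).

For a $\tau$-optimal trainer, (2) gives $\mathrm{acc}(h_1,\mathcal D')\ge\mathrm{opt}(\mathcal E)-\varepsilon/4-\tau$. In both cases of step 4, the returned model has $\mathrm{acc}(h,\mathcal D')\ge\mathrm{acc}(h_1,\mathcal D')-\varepsilon/2$. One more use of (2) gives (c). □

## C PROOF OF THEOREM 2

All loops have bounded length, so the procedure terminates. Since $\varepsilon\le\eta$, we have $1\le K=O(\ln(1+\eta/\varepsilon))$.

**(S1) An invariant.** Let $I_i$ indicate that the current version $u_i$ is dirty. Call the random state with working set $S$ *$(m,\pi)$-bounded* if
$$\mathbb E\prod_{i\in S}(1+b+aI_i)\le e^{m(b+a\pi)}\qquad\text{for all }a,b\ge0 .$$
The initial state is $(n,\eta)$-bounded.

Sampling with probability $q$ replaces each factor, in conditional expectation, by $1+qb+qaI_i$. It therefore turns an $(m,\pi)$-bounded state into a $(qm,\pi)$-bounded one.

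Now consider the repairs of round $k$, starting from an $(m_k,\eta_k)$-bounded state. By Lemma A.2, given everything before the repair of $i$, its new indicator has mean at most $I_i/8+\eta_k/8$. This bound is already determined when the repairs begin. Take conditional expectations from the last repair back to the first. The new expected product is at most
$$\mathbb E\prod_{i\in S_k}\Big(1+b+\frac{a\eta_k}8+\frac a8I_i\Big)\le e^{m_k(b+a\eta_k/4)} .$$

By induction, the state is $(m_k,\eta_k)$-bounded just before the repairs of round $k$, and $(m_k,\eta_{k+1})$-bounded just after. Let $Y_k$ and $Y_k'$ count the dirty tuples of $S_k$ at these two times. Taking $b=0$ and $a=e^t-1$, for $t\ge0$ we get
$$\mathbb E\,e^{tY_k}\le e^{m_k\eta_k(e^t-1)},\qquad\mathbb E\,e^{tY'_k}\le e^{m_k\eta_{k+1}(e^t-1)} . \tag{3}$$

**(S2) Number of calls.** We have $\mathbb E|S_k|=m_k$, and (3) implies $\mathbb EY_k\le m_k\eta_k$. By Lemma A.2, round $k$ has expected cost
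$$O\big(\kappa m_k(1+\eta_k\ln(2/\eta_k))\big)=O(\kappa m_k).$$
For every $m>0$, $\sum_{k\ge0}\min\{n,m2^{-k}\}=O(n\ln(1+m/n))$. Hence $\sum_{k<K}m_k=O(n\ln(1+\eta\Gamma/(n\varepsilon^2)))$.

Also $\sum_{k<K}m_k\le nK=O(n\ln(1+\eta/\varepsilon))$. The smaller of these two bounds is $O(B/\kappa)$.

**(S3) Telescoping.** Let $R_k(f)$ and $R_k'(f)$ be the values of
$$\frac1{m_k}\sum_{i\in S_k}\big(f(t_i^*)-f(u_i)\big)$$
just before and just after the repairs of round $k$. Put $R'_{-1}(f)=\mathcal D^*(f)-\mathcal D(f)$. Round $k$ adds $R_k(f)-R'_k(f)$ to $\Lambda(f)$. Therefore
$$\mathcal D^*(f)-\Lambda(f)=\sum_{k=0}^{K-1}\big(R'_{k-1}(f)-R_k(f)\big)+R'_{K-1}(f). \tag{4}$$

**(S4) Sampling errors.** Fix $k<K$, and let $Z=m_k\sup_f|R_k(f)-R'_{k-1}(f)|$. If $m_k=n$ then $Z=0$, so assume $m_k<n$.

Condition on everything before $S_k$ is drawn. Let $q=m_k/m_{k-1}$, let $\xi_i$ indicate $i\in S_k$, and let $g_i(f)=f(t_i^*)-f(u_i)$. The $g_i$ are now fixed, lie in $[-1,1]$, and vanish for clean $i$. We have
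$$Z=\sup_f\Big|\sum_{i\in S_{k-1}}(\xi_i-q)g_i(f)\Big| .$$

Let $W=\sup_f|\sum_i\sigma_i\xi_ig_i(f)|$, with independent uniform signs $\sigma_i$. Symmetrization with an independent copy of $\xi$, followed by convexity, gives $\mathbb E\,e^{\lambda Z}\le\mathbb E\,e^{2\lambda W}$ for $\lambda\ge0$.

Given $\xi$, the sum in $W$ has at most $Y_k$ nonzero terms. The capacity bound, applied to the $t_i^*$ and to the $u_i$, gives $\mathbb E_\sigma W\le2\sqrt{dY_k}$. Changing one of these $Y_k$ signs changes $W$ by at most 2. The bounded differences inequality [4] then states that $\mathbb E_\sigma e^{tW}\le e^{t\mathbb E_\sigma W+t^2Y_k/2}$. Thus
$$\mathbb E_\sigma e^{2\lambda W}\le e^{4\lambda\sqrt{dY_k}+2\lambda^2Y_k}\le e^{2d+4\lambda^2Y_k} .$$
Remove the conditioning and use (3), with $e^t-1\le2t$ on $[0,1]$. For $\lambda\le1/2$,
$$\mathbb E\,e^{\lambda Z}\le\exp(2d+8\lambda^2m_k\eta_k).$$

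Set $\varepsilon_k=(\varepsilon/8)(3/4)^k$ and $\lambda=\varepsilon_k/(80\eta_k)$. Since $\eta_k>\varepsilon/300$, we have $\lambda<1/2$. The schedule gives $\varepsilon_k^2m_k/\eta_k=(10^5/64)\,\Gamma\,(9/8)^k$. By Markov's inequality,
$$\Pr[Z>\varepsilon_km_k]\le\exp\Big(2d-\frac{0.9\,\varepsilon_k^2m_k}{80\,\eta_k}\Big)\le e^{-15\Gamma(9/8)^k}\le\delta\,e^{-15-15k/8}.$$
These probabilities sum to at most $\delta/2$, and $\sum_k\varepsilon_k\le\varepsilon/2$.

**(S5) Remaining errors.** Let $m=m_{K-1}$. Then $\varepsilon m\ge\ln(1/\delta)$. For $m=n$ this is an assumption. Otherwise $\varepsilon m\ge10^5\,\Gamma\eta_{K-1}/\varepsilon\ge\Gamma$.

We have $|R'_{K-1}(f)|\le Y'_{K-1}/m$ for all $f$. Use (3) with $t=5$, noting that $\eta_K(e^5-1)\le\varepsilon/2$:
$$\Pr[Y'_{K-1}>\varepsilon m/2]\le e^{\varepsilon m/2-5\varepsilon m/2}\le\delta^2\le\delta/2 .$$
Together with (4) and (S4), this proves the theorem. □

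## D PROOF OF THEOREM 3

### D.1 Telling $s$ errors from $s+g$ errors

Assume $\beta<\alpha<1$ in this subsection. Put $\beta'=0$ if $\beta\le\alpha/2$, and $\beta'=\beta$ otherwise.

Consider $N$ tuples with binary labels. The stored label is wrong exactly on a hidden set $z\subseteq\{1,\dots,N\}$. The *flipping method* flips a wrong label with probability $\alpha$ and a correct label with probability $\beta'$, independently at each call. It is $(\alpha,\beta)$-accurate.

A *tester* makes calls and then accepts or rejects. Let $P_z$ be the law of its transcript of calls, answers and decision. Let $P_t$ be the average of $P_z$ over all sets of size $t$.

Consider a call on a tuple $i\notin z$. We claim that the Kullback–Leibler divergence of its answer under $z$, from its answer when $i$ is dirty, is at most
$$\nu=\frac4{\kappa(1-\alpha)} .$$
Use the binary bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

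- If $\beta'=0$, only the stored version of $i$ is ever available under $z$. The divergence is $\mathrm{kl}(0,\alpha)\le\alpha/(1-\alpha)\le\nu$, since $\alpha-\beta\ge\alpha/2$.
- Otherwise it is $\mathrm{kl}(\beta,\alpha)$ or $\mathrm{kl}(\alpha,\beta)$. Both are at most $\nu$, since $\beta(1-\beta)\ge\alpha(1-\alpha)/2$.

**Lemma D.1:** *Let $s,g$ be integers with $s\le N/2$, and let $1\le\ell\le g$. Suppose that $X=s\ell/(24g^2)\ge e^{20}$. Suppose that a tester accepts with probability at least $0.7$ under $P_s$, and with probability less than $e^{-\ell}/8$ under $P_{s+g}$. Then its expected number $Q$ of calls under $P_s$ is at least $N\ln X/(80\nu)$.*

**Proof:** Suppose that $Q$ is smaller. Let $M=\lceil2g^2/\ell\rceil$. Then $M\ge2g$ and $s/(8M)\ge X$.

Draw a uniform $s$-set $z$, and then a transcript $\omega$ from $P_z$. Draw $z'$ from the posterior of $z$ given $\omega$, using fresh randomness. Extend the randomized map $\omega\mapsto z'$ arbitrarily to all other finite transcripts, so that it always outputs an $s$-set. Let $A$ be the event that the tester halts and $|z\setminus z'|<M$.

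**(S1) The dirty set cannot be located.** We show that $p=\Pr[A]\le0.1$.

Draw a uniform $2M$-set $I$ disjoint from $z$. Compare the experiment above with a second one, in which $(z,I)$ has the same law but the tester runs on $z\cup I$. Only calls on $I$ behave differently. In the first experiment, $I$ is independent of the transcript given $z$. By the chain rule, the divergence of the first experiment from the second is at most
$$\nu\cdot\frac{2M}{N-s}\cdot Q\le\frac{4M\nu Q}N\le\frac{M\ln X}{20}.$$

In the second experiment, condition on $w=z\cup I$, on the transcript and on $z'$. The set $I$ is still a uniform $2M$-subset of $w$. Since $|w|=s+2M$ and $|z'|=s$, we can fix a $2M$-set $w_0\subseteq w\setminus z'$.

As $w_0\setminus I\subseteq z\setminus z'$, the event $A$ forces $I$ to contain at least $M$ elements of $w_0$. Its probability $p'$ in the second experiment therefore satisfies
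$$p'\le\binom{2M}M\Big(\frac{2M}s\Big)^M\le\Big(\frac{8M}s\Big)^M\le X^{-M}.$$
The divergence is at least $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$, by data processing. Hence
$$p\le\frac1{20}+\frac{\ln2}{M\ln X}\le0.1 .$$

Call a finite transcript $\omega$ with $P_s(\omega)>0$ *good* if $\Pr[A\mid\omega]\le1/2$. By Markov's inequality, good transcripts have $P_s$-probability at least $0.8$. So the set $G$ of good accepting transcripts has $P_s(G)\ge1/2$.

**(S2) A counting identity.** Fix a good $\omega$. Its probability factors as
$$P_z(\omega)=C_\omega\prod_{i=1}^Nw_i(\mathbf 1[i\in z]).$$
Here $C_\omega$ collects the probabilities of the tester's own choices, and $w_i$ those of the answers on tuple $i$. Consequently $P_z(\omega)P_{z'}(\omega)$ depends only on $z\cap z'$ and on the symmetric difference $z\triangle z'$.

Fix these two sets, with sizes $s-k$ and $2k$. They arise from $\binom{2k}k$ pairs $(z,z')$ of sizes $(s,s)$. They also arise from $\binom{2k}{k+g}$ pairs of sizes $(s+g,s-g)$, and every pair of those sizes occurs in this way.

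Write $E_t=\sum_{|z|=t}P_z(\omega)=\binom NtP_t(\omega)$. Given $\omega$, the sets $z$ and $z'$ are independent draws from the posterior. Thus, with $k=|z\setminus z'|$,
$$\frac{E_{s+g}E_{s-g}}{E_s^2}=\mathbb E\left[\binom{2k}{k+g}\Big/\binom{2k}k\ \middle|\ \omega\right].$$
For $k\ge M\ge2g$,
$$\binom{2k}k\Big/\binom{2k}{k+g}=\prod_{j=1}^g\Big(1+\frac{2j-1}{k-j+1}\Big)\le e^{2g^2/M}\le e^\ell .$$
Since $\omega$ is good, $k\ge M$ has conditional probability at least $1/2$. Also $\binom N{s+g}\binom N{s-g}\le\binom Ns^2$. It follows that
$$P_s(\omega)^2\le2e^\ell\,P_{s+g}(\omega)\,P_{s-g}(\omega).$$

**(S3) Contradiction.** Take square roots, sum over $G$, and apply Cauchy–Schwarz:
$$\tfrac14\le P_s(G)^2\le2e^\ell P_{s+g}(G)P_{s-g}(G)\le2e^\ell P_{s+g}(G).$$
So the tester accepts with probability at least $e^{-\ell}/8$ under $P_{s+g}$, a contradiction. □

### D.2 The reduction

**(1) Parameters.** Of the two choices
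$$(r,\ell)=\big(\lfloor\min\{(d-2)/2,\ \varepsilon n\}\rfloor,\ 1\big)\qquad\text{and}\qquad(r,\ell)=\big(1,\ \ln\tfrac1{9\delta}\big),$$
take the one with larger $r\ell$. Both satisfy $r,\ell\ge1$, $2r+2\le d$ and $r\ell\le\varepsilon n$. The first has $r\ge\min\{d,\varepsilon n\}/8$, and the second has $\ell\ge\frac12\ln(1/\delta)$. So the chosen pair has $r\ell\ge\min\{\Gamma,\varepsilon n\}/10$.

Let
$$\chi=\frac{\eta r\ell}{n\varepsilon^2},\qquad\chi_0=10^{17},\qquad R=\lceil\chi_0/\chi\rceil,\qquad b=rR,$$
and take $c\le1/(2\chi_0)$. Then $b\ell\le\varepsilon n$. This is clear if $R=1$. Otherwise $R\le2\chi_0/\chi$, so $b\ell\le2\chi_0n\varepsilon^2/\eta\le\varepsilon n$.

Set
$$N=\lfloor n/(4b)\rfloor,\qquad s=\lfloor\eta N/4\rfloor,\qquad g=\lceil200\varepsilon n/b\rceil .$$
From $b\ell\le\varepsilon n$ and $\varepsilon\le c\eta$ we get $N\ge n/(8b)$, $s\ge\eta n/(64b)$ and $\ell\le g\le201\varepsilon n/b$. Hence
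$$X=\frac{s\ell}{24g^2}\ge\frac{R\chi}{10^8}\ge e^{20},\qquad\ln X\ge\tfrac12\ln(R\chi).$$
In particular $g\le s\le N/4$.

**(2) Dataset.** Let $\mathcal H$ shatter the points $x_0,x_0',\dots,x_r,x_r'$, and call the labels $0$ and $1$. Each group $j\in\{1,\dots,r\}$ has a hidden set $z_j\subseteq\{1,\dots,N\}$. The group is *low* if $|z_j|=s$ and *high* if $|z_j|=s+g$.

A *block* of group $j$ consists of

- $N$ suspect tuples stored as $(x_j,0)$, of which the $i$-th has true label $1$ exactly when $i\in z_j$; and
- $N-2s-g$ clean tuples $(x_j,1)$.

The dataset contains $R$ copies of this block. It also contains $R$ mirrored copies, in which $x_j$ is replaced by $x'_j$ and all stored and true labels are exchanged. All groups together use at most $4bN\le n$ tuples. Fill the remaining positions alternately with clean tuples $(x_0,1)$ and $(x_0',0)$.

The stored dataset $\mathcal D$ does not depend on the $z_j$. At most $2b(s+g)\le\eta n$ tuples are dirty. The two class sizes in $\mathcal D^*$ differ by at most one, so both frequencies are at least $1/3$.

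The CR method is the flipping method on suspect tuples, and it leaves all other tuples unchanged.

**(3) An accurate model identifies most groups.** The true majority label at $x_j$ is $0$ for a low group and $1$ for a high group, by a margin of $Rg$ tuples. Let $h^*\in\mathcal H$ predict the majority label at every point, with $h^*(x_0)=1$ and $h^*(x_0')=0$.

For any classifier, let $\mathrm{err}$ be its error rate on $\mathcal D^*$. Let $\sigma$ be its fraction of true positives minus its fraction of true negatives. The two $F_1$ scores are $1-\mathrm{err}/(1\pm\sigma)$, so
$$\mathrm{acc}=1-\frac{\mathrm{err}}{1-\sigma^2}\le1-\mathrm{err}.$$
By mirroring, $h^*$ has $|\sigma|\le1/n$, and it has $\mathrm{err}\le1/2$. Therefore $\mathrm{acc}(h^*,\mathcal D^*)\ge1-\mathrm{err}(h^*)-1/n^2$.

Since $1/n^2\le\varepsilon$, any $h$ within $\varepsilon$ of $\mathrm{opt}(\mathcal D^*)$ has $\mathrm{err}(h)\le\mathrm{err}(h^*)+2\varepsilon$. Each $j\ge1$ with $h(x_j)\ne h^*(x_j)$ adds $Rg/n$ to the error rate, and no point subtracts from it. The number of such $j$ is thus at most
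$$\frac{2\varepsilon n}{Rg}\le\frac r{100}.$$

**(4) Tester.** Given an instance of Section D.1, choose $j\in\{1,\dots,r\}$ uniformly and use the hidden set as $z_j$. Make every other group low or high independently with probability $1/2$, with a uniform hidden set of that size. Run the framework.

Answer a call on any copy of the $i$-th suspect tuple of group $j$ by one real call on tuple $i$, exchanging labels for mirrored copies. This call is legal, because a flipped version of a copy is available only after a real call has returned the flipped version of tuple $i$. Simulate all other calls. Accept if $h(x_j)=0$.

Let $Q$ be the worst-case expected number of calls of the framework. If the given instance is low or high with probability $1/2$ each, the resulting input is independent of $j$. The tester then makes at most $Q/r$ real calls in expectation, and by (3) it errs with probability at most $\delta+0.01\le0.02$.

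Consequently it makes at most $2Q/r$ expected calls under $P_s$, and errs with probability at most $0.04$ under each of $P_s$ and $P_{s+g}$. For the first choice of $(r,\ell)$, we have $0.04<e^{-\ell}/8$. For the second choice $r=1$, so a successful run identifies the only group. Each error probability is then at most $\delta<e^{-\ell}/8$.

**(5) Conclusion.** If $\alpha\le\beta$, run the construction with $\beta'=\alpha$. This method is $(\alpha,\beta)$-accurate, and its answers do not depend on the hidden sets. The tester then accepts with the same probability under $P_s$ and $P_{s+g}$, contradicting (4). So $\alpha>\beta$.

The claimed bound is trivial for $\alpha=1$. For $\alpha<1$, Lemma D.1 gives
$$Q\ge\frac{rN\ln X}{160\,\nu}\ge\frac{n}{2560\,\nu}\cdot\frac{\ln(R\chi)}R .$$
If $R=1$, the last factor is at least $\frac12\ln(1+\chi)$. Otherwise it is at least $1/R\ge\chi/(2\chi_0)\ge\ln(1+\chi)/(2\chi_0)$.

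Finally, $1/\nu=\kappa(1-\alpha)/4$, and $\kappa n\ln(1+\chi)\ge B/10$ by the bound on $r\ell$. Hence $Q\ge c(1-\alpha)B$ for a small enough absolute constant $c$. □

## E PROOFS FOR SECTION 5

**Proof of Proposition 4:** Repeat $m=\lceil20\ln(2/\delta)/\varepsilon\rceil$ times: draw a uniform index $i$ and run $\mathsf{Repair}(i,t_i,\varepsilon)$. Let $Y$ count the runs whose output differs from $t_i$. Return $\hat\eta=\min\{1,\max\{\varepsilon,2Y/m\}\}$.

By Lemma A.2, each run is counted with conditional probability between $7\eta^*/8$ and $9\bar\eta/8$. Markov's inequality applied to $e^Y$ gives
$$\Pr[Y>4\bar\eta m]\le e^{-2\bar\eta m}\le\delta/2 .$$
If $\eta^*>\varepsilon$, the same inequality applied to $e^{-Y}$ gives
$$\Pr[Y<\eta^*m/2]\le e^{-\eta^*m/20}\le\delta/2 .$$
Outside these events, $\bar\eta\le\hat\eta\le8\bar\eta$.

The expected cost is $O(\kappa m(1+\eta^*\ln(2/\varepsilon)))$, and $\eta^*\ln(2/\varepsilon)\le1+\ln(\bar\eta/\varepsilon)$. So the cost is $O(\kappa m'\ln(1+\bar\eta/\varepsilon))$, where $m'=\ln(1/\delta)/\varepsilon\le n$. Since $y\mapsto y\ln(1+a/y)$ is increasing for $a>0$,
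$$m'\ln(1+\bar\eta/\varepsilon)\le n\ln\Big(1+\frac{\bar\eta\ln(1/\delta)}{n\varepsilon^2}\Big)\le B/\kappa .\qquad\square$$

**Proof of Corollary 5:** Let $\varphi(t)=\ln(1+e^{-t})$, so that $|\varphi'|\le1$ and $|\varphi''|\le1/4$. Let $\theta^*$ minimize $\mathcal L$ on the ball $\Theta$ of radius $\rho$. For $\theta\in\Theta$, define
$$\psi_\theta(x,y)=\varphi'(y\langle\theta,x\rangle)\;y\langle\theta-\theta^*,x\rangle\in[-2\rho,2\rho].$$
By convexity, $\mathcal L(\theta)-\mathcal L(\theta^*)\le\mathcal D^*(\psi_\theta)$.

For a fixed tuple, $\psi_\theta$ is a $(1+\rho/2)$-Lipschitz function of $y\langle\theta-\theta^*,x\rangle\in[-2\rho,2\rho]$ that vanishes at $0$. The contraction inequality [13, Theorem 4.12] says that composing with $C$-Lipschitz maps vanishing at $0$ multiplies the expected supremum of the absolute signed sum by at most $2C$. On $m$ tuples, that expected supremum for $\{\psi_\theta\}$ is therefore at most $2(1+\rho/2)\cdot2\rho\sqrt m$.

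So the family $\{\frac12+\psi_\theta/(4\rho):\theta\in\Theta\}$ has capacity at most $4\rho^2$. It depends on $\mathcal D^*$ but not on the run.

Run $\mathsf{Ledger}(\varepsilon/(8\rho),\delta,4\rho^2)$. Theorem 2 gives the stated number of calls. As $\Lambda(1)=1$, it also gives, with probability at least $1-\delta$,
$$\mathcal L(\theta)-\mathcal L(\theta^*)\le\Lambda(\psi_\theta)+\varepsilon/2=\langle G(\theta),\theta-\theta^*\rangle+\varepsilon/2\qquad\text{for all }\theta\in\Theta .$$
Here $G(\theta)$ is the gradient of the ledger-weighted logistic loss, which we can compute. Its norm is at most the total absolute weight $W$ of the ledger. Since all $m_k\ge1$, we have $W\le1+2Kn$.

Run $I=\lceil(2\rho W/\varepsilon)^2\rceil$ steps of projected descent on $\Theta$ along $G$, starting at $0$, with step size $\rho/(W\sqrt I)$. The regret bound of online gradient descent [19] holds for any sequence of vectors of norm at most $W$. It gives
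$$\frac1I\sum_{t=1}^I\langle G(\theta_t),\theta_t-\theta^*\rangle\le\frac{\rho W}{\sqrt I}\le\frac\varepsilon2 .$$
By convexity of $\mathcal L$, the average iterate $\bar\theta$ satisfies $\mathcal L(\bar\theta)\le\mathcal L(\theta^*)+\varepsilon$. The ledger has at most $(2K+1)n$ entries and $I$ is polynomial, which gives the running time. □
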